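\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\g}{\mathfrak{g}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Ga}{Ga}

\title{Finitely Many Moments Give an Exact Bayesian Filter for a First-Order
Linear System Only under Gaussian or Log-Gamma Observation Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
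Wu and Lindquist describe the state density of a non-Gaussian first-order linear
system by finitely many power moments and generalized logarithmic moments. We ask
for which noises such a description loses no information, and we answer the
question for every continuous finite-dimensional statistic. Both noise densities
are arbitrary, subject to two mild regularity conditions, and so are the initial
density and the dimension of the statistic. We prove that a time-invariant system
can have an exact finite-dimensional filter in precisely two cases. Either both
noises are Gaussian, or the observation noise is log-gamma, the system
coefficient lies in $(0,1]$, and the moment generating function of the system
noise is a matching quotient of two gamma functions. In both cases one moment
suffices for a suitable initial density. In all other cases the number of
parameters needed tends to infinity with time, for every initial density. The
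main step of the proof sends the observations to infinity and identifies a fixed
point of the limiting filter with the gamma function. The robot localization
example of Wu and Lindquist has no exact finite-dimensional filter, but it
acquires one when its Gaussian system noise is replaced by an exponential noise
of the same mean and variance.
\end{abstract}

\section{Introduction}

In this paper we determine which first-order linear systems with non-Gaussian
noise can be filtered exactly with a fixed number of real parameters. The
question comes from the filter of Wu and Lindquist \cite{WL}, which extends
\cite{WL0} and summarizes a density $\rho$ by its power moments $\int x^k\rho$
and its generalized logarithmic moments $\int x^k\theta\log\rho$. The two
families complement each other. Power moments pass exactly through the time
update. Linear functionals of $\log\rho$ pass exactly through the measurement
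update, up to normalization, a property exploited by Kulhav\'y \cite{Ku}. One may
therefore hope that, for a good supply of noise densities, enough moments of both
kinds carry all the information in the observations. We show that this happens
for only one family of systems besides the Gaussian one.

Exact finite-dimensional filters have been sought since the work of Kalman
\cite{Ka}. Bather \cite{Ba} studied Markov models whose conditional
distributions depend on a one-dimensional statistic. Sawitzki \cite{Sa} and
Ferrante and Runggaldier \cite{FR} showed, under regularity assumptions, that
finite-dimensional filters in discrete time lead to exponential families.
Non-Gaussian examples and methods for constructing them are given in
\cite{SM,FV,RS}. Other exact recursions allow the number of parameters to grow
with time \cite{HO,CG,PR}. In continuous time, the Lie algebraic method of
Brockett and Clark \cite{BC} has produced nonexistence theorems \cite{HMS,CM}.

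For a constant state observed in additive noise, the answer is classical. Dynkin
\cite{Dy} showed that a sufficient statistic of fixed dimension exists precisely
when the logarithm of the noise density is an exponential polynomial. This class
contains the densities proportional to $e^{-x^4}$ and $e^{-\cosh x}$, and it
needs statistics of arbitrarily large dimension. Ferguson \cite{Fe} showed that
the one-parameter exponential families in it are the Gaussian and the log-gamma
location families.

These results restrict the likelihood, but they do not decide which system noises
are compatible with a given likelihood when the filter may have any finite
dimension. To our knowledge this has not been settled even for first-order linear
systems. We give the complete list of system coefficients and pairs of noise
densities. In particular, as soon as the system noise has a density, all the
higher-dimensional members of Dynkin's class disappear. We claim no novelty for
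the fact that the systems on the list have exact filters. For a random walk, the
non-Gaussian one is the gamma--beta model of Smith and Miller \cite{SM} in
logarithmic coordinates, and constructions of this kind go back to \cite{Ba}. The
contribution is that there are no others. We borrow Dynkin's translation argument
and the commutator principle of \cite{BC}.

The paper is organized as follows. Section~\ref{s:main} states the
classification. Section~\ref{s:family} constructs a smooth finite-dimensional
family of priors that is invariant under changes of the likelihood.
Sections~\ref{s:gauss} and~\ref{s:gamma} derive the Gaussian and the log-gamma
alternatives from this invariance. Section~\ref{s:robot} treats the robot
localization example of \cite{WL}. Two arguments are deferred to the appendices.

\section{Exact Bayesian filtering with finitely many moments}
\label{s:main}

We study the time-invariant form of the system in \cite{WL},
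\begin{equation}\label{sys}
x_{t+1}=fx_t+\eta_t,\qquad y_t=hx_t+\epsilon_t,\qquad t=0,1,\dots,
\end{equation}
where $f$ and $h$ are nonzero real numbers. The variables $x_0,\eta_t,\epsilon_t$
are independent, with densities $\rho_{x_0},\rho_\eta,\rho_\epsilon$. We assume
throughout that
\begin{itemize}
\item[(A1)] $\rho_\epsilon$ is positive and Lipschitz on $\R$;
\item[(A2)] the characteristic function $\chi$ of $\eta$ does not vanish
identically on any interval.
\end{itemize}
Condition (A1) covers Gaussian, Laplace, logistic, Student and Gumbel densities
and their finite mixtures. Condition (A2) holds if $\eta$ is infinitely
divisible, or if $\E e^{c\eta}<\infty$ for some $c\ne0$. We assume no moments,
and no smoothness or positivity of $\rho_\eta$ or $\rho_{x_0}$.

Write $\Y_t=(y_0,\dots,y_t)$. The time update is the operator
\[
(K\rho)(x)=\int_\R\rho_\eta(x-fx')\rho(x')\,dx'
\]
on $L^1=L^1(\R)$, and the priors satisfy
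\[
\rho_{x_{t+1}|\Y_t}\ \propto\
K\big[\rho_\epsilon(y_t-h\,\cdot)\,\rho_{x_t|\Y_{t-1}}\big].
\]
With $\hat\rho(\omega)=\int e^{i\omega x}\rho(x)\,dx$ we have
$\widehat{K\rho}(\omega)=\chi(\omega)\hat\rho(f\omega)$, so $K$ is injective by
(A2). Given a reference density $\theta$, the moments used in \cite{WL} are
\begin{equation}\label{mom}
\sigma_{k,t}=\int_\R x^k\rho_{x_{t+1}|\Y_t}\,dx,\qquad
\xi_{k,t}=\int_\R x^k\theta\log\rho_{x_{t+1}|\Y_t}\,dx,\qquad k=1,\dots,2n.
\end{equation}

\begin{definition}
The \emph{filter dimension} $N_t$ is the least $N$ for which there is a
continuous map $\zeta:\R^{t+1}\to\R^N$ such that $\rho_{x_{t+1}|\Y_t}$ depends on
$\Y_t$ only through $\zeta(\Y_t)$.
\end{definition}

The statistic need not be smooth or recursively computable, and the density may
be recovered from it in any way. Since $K$ is injective, using posteriors in
place of priors gives the same $N_t$. We write $\Ga(\alpha,b)$ for the gamma
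distribution with shape $\alpha$ and rate $b$.

\begin{theorem}\label{main}
Assume {\rm(A1)} and {\rm(A2)}, and consider the following two cases.
\begin{itemize}
\item[\rm(G)] Both $\eta$ and $\epsilon$ are Gaussian.
\item[\rm(LG)] We have $0<f\le1$, and there are real numbers $\lambda\neq0$,
$\alpha,b,p>0$ and $c$ such that $e^{-\lambda\epsilon/h}\sim\Ga(\alpha,b)$ and
\begin{equation}\label{noise}
\E e^{s\lambda\eta}=e^{cs}\,
\frac{\Gamma(p+s)\,\Gamma(p+\alpha)}{\Gamma(p)\,\Gamma(p+\alpha+fs)},
\qquad \re s\ge0 .
\end{equation}
\end{itemize}
If {\rm(G)} or {\rm(LG)} holds, there is an initial density for which the mean
$\sigma_{1,t}$ determines the prior and $N_t\le1$, for all $t$. If neither holds,
then $N_t\to\infty$ for every initial density.
\end{theorem}

Every choice of the parameters in (LG) occurs, as shown in
Appendix~\ref{a:exist}. For $f=1$, formula \eqref{noise} says that
$e^{\lambda\eta-c}$ has the beta distribution with parameters $p$ and $\alpha$.

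\begin{proof}[Proof of the first assertion]
In case (G), take $x_0$ Gaussian and use the Kalman filter. In case (LG), take
$e^{\lambda x_0}\sim\Ga(p,b_0)$, and suppose that
$e^{\lambda x_t}\sim\Ga(p,b_t)$ given $\Y_{t-1}$. The likelihood is proportional
to $\exp(\alpha\lambda x-be^{-\lambda y_t/h}e^{\lambda x})$. Hence
$e^{\lambda x_t}\sim\Ga(p+\alpha,B)$ given $\Y_t$, where
$B=b_t+be^{-\lambda y_t/h}$. By \eqref{noise},
\[
\E\big(e^{s\lambda x_{t+1}}\mid\Y_t\big)
=B^{-fs}\frac{\Gamma(p+\alpha+fs)}{\Gamma(p+\alpha)}\,\E e^{s\lambda\eta}
=(e^{-c}B^f)^{-s}\frac{\Gamma(p+s)}{\Gamma(p)} .
\]
Thus $e^{\lambda x_{t+1}}\sim\Ga(p,b_{t+1})$ given $\Y_t$, with
\begin{equation}\label{rec}
b_{t+1}=e^{-c}\big(b_t+be^{-\lambda y_t/h}\big)^f .
\end{equation}
In both cases the priors at a given time are translates of one density, and their
mean is continuous in $\Y_t$.
\end{proof}

The second assertion is proved in Sections~\ref{s:family}--\ref{s:gamma}. Applied
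to the statistic \eqref{mom}, it gives the following.

\begin{corollary}\label{cor}
Suppose that neither {\rm(G)} nor {\rm(LG)} holds. Fix any $n$, $\theta$ and
initial density for which the moments \eqref{mom} are finite and continuous in
the observations. Then, for every sufficiently large $t$, there are two
observation records with the same $4n$ moments and different priors.
\end{corollary}

Besides standard complex analysis, we use three classical facts.
\begin{itemize}
\item[(F1)] A finite-dimensional translation-invariant space of continuous
complex functions on $\R$ is spanned by monomials $x^ke^{\lambda x}$, and with
$x^ke^{\lambda x}$ it contains $x^je^{\lambda x}$ for $0\le j\le k$ \cite{AK}.
Its elements are called exponential polynomials, and the numbers $\lambda$ their
exponents. In particular, if $\lambda$ is an exponent of an exponential
polynomial, then $e^{\lambda x}$ is a finite linear combination of its real
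translates.
\item[(F2)] If a characteristic function agrees near $0$ with a function
holomorphic in an open horizontal strip containing $\R$, possibly of infinite
width, then its defining integral converges absolutely and equals that function
throughout the strip \cite[Section 7.1]{Lu}.
\item[(F3)] If $e^{\psi}$ is a characteristic function and $\psi$ is a
polynomial, then $\deg\psi\le2$. This is Marcinkiewicz's theorem
\cite[Section 7.3]{Lu}.
\end{itemize}

\section{An invariant family of priors}
\label{s:family}

From now on we fix an initial density for which $N_t$ does not tend to infinity.
We must derive (G) or (LG). Dividing the observations by $h$, we take $h=1$. Put
\[
\phi(x)=\log\rho_\epsilon(-x),\qquad \phi_y(x)=\phi(x-y),\qquad
T_\beta\rho=K(e^\beta\rho).
\]
One step of the unnormalized filter is $T_{\phi_y}$. The operator $T_\beta$ is
bounded and injective on $L^1$ whenever the real function $\beta$ is bounded
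above, as $\phi_y$ is by (A1). Let
\[
V=\spn\{1,\ \phi_y-\phi:\ y\in\R\}.
\]
This is a translation-invariant real vector space. Its complexification is
denoted by $V_\C$.

Let $z\mapsto F^z$ be a smooth map from an open set $Z\subset\R^d$ into a complex
locally convex space. We call a continuous linear operator $D$ on that space
\emph{tangent} to the family if $DF^z=XF^z$ for a smooth complex vector field
$X=\sum_iX_i(z)\partial_{z_i}$. The following is the principle of \cite{BC}.

\begin{lemma}\label{lie}
The tangent operators form a Lie algebra. For fixed $z$, the vectors $DF^z$ with
$D$ tangent span a space of dimension at most $d$.
\end{lemma}

\begin{proof}
Continuous linear operators commute with differentiation in $z$. Hence
$D_jF^z=X_jF^z$ for $j=1,2$ gives $[D_1,D_2]F^z=[X_2,X_1]F^z$. All the vectors
$DF^z$ lie in the span of the $\partial_{z_i}F^z$.
\end{proof}

We write $S_a$ for the shift $F\mapsto F(\cdot+a)$, in whichever variable is in
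use, and we identify a function with the operator of multiplication by it. Then
\begin{equation}\label{br}
[FS_a,HS_b]=\big(F\,H(\cdot+a)-H\,F(\cdot+b)\big)S_{a+b}.
\end{equation}

A $C^1$ immersion $z\mapsto F^z\in L^1$, with $F^z\ge0$ and $F^z\neq0$, will be
called \emph{$V$-invariant} if $vF^z\in\spn_i\{\partial_{z_i}F^z\}$ for all
$v\in V$ and all $z$.

\begin{lemma}\label{flow}
Suppose that $\dim V<\infty$ and that $F^z$ is $V$-invariant.
\begin{itemize}
\item[\rm(a)] We have $vF^z=X_vF^z$, where the vector field $X_v$ is linear in
$v$ and continuous in $z$. It is smooth if the family is smooth.
\item[\rm(b)] For $z$ near $z_0$ and $v$ near $0$ in $V$, we have $e^vF^z=F^{z'}$
for some $z'$, with $z'\to z_0$ as $(z,v)\to(z_0,0)$.
\item[\rm(c)] For each $z$ and $v\in V_\C$ there is $\delta>0$ with
$\int e^{\delta|v|}F^z\,dx<\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Near a given point, choose $d$ bounded test functions of compact support whose
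pairings with the $\partial_{z_i}F^z$ form an invertible matrix. Cramer's rule
gives (a). For small $v$, Peano's theorem gives a short integral curve $z(r)$,
$0\le r\le1$, of $X_v$ starting at $z$. Along it,
$\frac{d}{dr}F^{z(r)}=vF^{z(r)}$. Since $v$ is bounded on bounded intervals, this
gives $F^{z(r)}=e^{rv}F^z$, which proves (b). Finally, $e^{\delta|v|}$ is at most
the sum of the four functions $\exp(\pm\delta\re v\pm\delta\im v)$, so (c)
follows from (b).
\end{proof}

\begin{proposition}\label{first}
The space $V$ is finite-dimensional, and $\phi'\in V$. There is a $C^1$ family
$F^z$ such that $T_\phi^kF^z$ is $V$-invariant for every $k\ge0$.
\end{proposition}

\begin{proof}
For $\kappa>0$ define
\[
\Phi_t(\kappa,y_0,\dots,y_t)=\kappa\,T_{\phi_{y_t}}\cdots T_{\phi_{y_0}}\rho_{x_0}.
\]
This map is $C^1$ into $L^1$. Indeed, $\rho_\epsilon'$ is bounded and its
translates vary continuously in $L^1_{\rm loc}$, so
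$\rho'_\epsilon(y-\cdot)\rho$ is jointly continuous in $y\in\R$ and $\rho\in L^1$.

Let $d_t$ be the maximal rank of the differential of $\Phi_t$. The normalized
prior has rank at least $d_t-1$ at some record. It is therefore injective on a
cube of that dimension, and so is any statistic that determines it. Invariance of
domain gives $d_t-1\le N_t$. Moreover $d_t$ is nondecreasing, because the
operators $T_{\phi_y}$ are injective. Hence $d=\max_td_t$ is finite.

Restrict some $\Phi_{t_0}$ to a $d$-dimensional coordinate slice on which it is
an immersion, and call the restriction $F^z$. Let $U$ be a product of $k\ge0$
operators of the form $T_{\phi_y}$. For every $y$, the $d$ vectors
$T_{\phi_y}U\partial_{z_i}F^z$ are independent. By maximality they span the range
of the differential of $\Phi_{t_0+k+1}$ at the corresponding point. This range
contains $T_{\phi_y}UF^z$ and its derivative in $y$, which is
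$-K(e^{\phi_y}\phi_y'UF^z)$. Cancelling $K$ and $e^{\phi_y}$, we obtain
\begin{equation}\label{stab}
UF^z,\ \ \phi_y'\,UF^z\ \in\ \spn_i\{U\partial_{z_i}F^z\}
\qquad\text{for all } y\in\R .
\end{equation}

Take $k=0$ and fix $z$. As a convolution of two nonzero nonnegative functions,
$F^z$ is positive almost everywhere on some interval $I$. By \eqref{stab} and
integration, the restrictions $\phi_y|_I$ span a finite-dimensional space. So the
kernel $\phi(x-y)$ has finite rank on $I\times\R$. Exchanging the roles of the
variables, we see that $E_\delta=\spn\{\phi_y:|y|<\delta\}$, a space of functions
on all of $\R$, is finite-dimensional for small $\delta$. These spaces decrease
with $\delta$, so $E_\delta=E_{2\delta}$ for some small $\delta$. Then $E_\delta$
is invariant under small translations, and hence under all translations.

By (F1), $\phi$ is an exponential polynomial and $\dim V<\infty$. Differentiation
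and integration in $y$ show that $V$ is spanned by $1$ and the $\phi_y'$. The
invariance is now \eqref{stab} with $U=T_\phi^k$.
\end{proof}

We next enlarge the set of likelihoods by taking geometric means. Let
$\mathcal C$ be the interior, in the affine space $\phi+V$, of the convex hull of
$\{\phi_y+c:y,c\in\R\}$. It is nonempty and convex, and its closure contains
$\phi$. It is invariant under translations and under addition of constants. For
$\beta\in\mathcal C$ we have $\beta'\in V$, and $e^\beta$ is bounded and
integrable by the inequality of arithmetic and geometric means. If $(v_i)$ is a
basis of $V$, then $\beta+\delta\sum_i\pm v_i\in\mathcal C$ for small $\delta$,
so $\exp(\beta+\delta\sum_i|v_i|)$ is bounded. Consequently $\beta\mapsto e^\beta$
is real analytic from $\mathcal C$ to $L^\infty$.

\begin{proposition}\label{second}
There is a smooth family $\rho^z$, each member of the form $K\pi$ with
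$0\le\pi\in L^1$, such that $U\rho^z$ is $V$-invariant for every product $U$ of
$k\geq0$ operators $T_\beta$ with $\beta\in\mathcal C$.
\end{proposition}

\begin{proof}
Fix $z_0$ and consider the analytic maps
\[
\tilde\Phi_k(\beta_1,\dots,\beta_k)=T_{\beta_k}\cdots T_{\beta_1}F^{z_0},
\qquad (\beta_1,\dots,\beta_k)\in\mathcal C^k,\quad k\ge1 .
\]
Suppose that all the $\beta_j-\phi$ are small. Applying Lemma~\ref{flow}(b)
successively to the families $T_\phi^jF^z$, $0\le j<k$, we get
$\tilde\Phi_k=T_\phi^kF^{z'}$ with $z'$ near $z_0$. So on a nonempty open subset
of $\mathcal C^k$, the map $\tilde\Phi_k$ takes its values in an embedded $C^1$
manifold of dimension $d$, and has rank at most $d$. By analyticity its rank is
at most $d$ on all of $\mathcal C^k$.

Choose $k$ and a point at which the rank is maximal among all these maps. Let
$\rho^z$ be the restriction of $\tilde\Phi_k$ to a slice of that dimension on
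which it is an immersion. The derivative of $T_\beta U\rho^z$ with respect to
$\beta$, in the direction $v\in V$, is $K(e^\beta vU\rho^z)$. The argument that
gave \eqref{stab} now gives $vU\rho^z\in\spn_i\{U\partial_{z_i}\rho^z\}$.
\end{proof}

Henceforth $d$ denotes the dimension of the family $\rho^z$. Since
$\rho^z=K\pi$, Lemma~\ref{flow}(c) and Fubini's theorem show that, for every
$v\in V_\C$,
\begin{equation}\label{tail}
\E\exp\big(\delta|v(a+\eta)|\big)<\infty
\qquad\text{for some }\delta>0,\ a\in\R .
\end{equation}
The proof now divides according to whether the function $x$ belongs to $V$.

\section{The Gaussian alternative}
\label{s:gauss}

\begin{proposition}\label{gauss}
If $x\in V$, then {\rm(G)} holds.
\end{proposition}

\begin{proof}
Fix $\beta\in\mathcal C$ and put $\rho_k=T_\beta^k\rho^z$ and
$\pi_k=e^\beta\rho_k$, suppressing $z$. We apply Lemma~\ref{lie} to these
families and to their Fourier transforms, in spaces of distributions.
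Multiplication by any $v\in V_\C$ is tangent to $\rho_k$ and to $\pi_k$, and
\begin{equation}\label{four}
\hat\rho_{k+1}(\omega)=\chi(\omega)\hat\pi_k(f\omega).
\end{equation}

We first determine the form of $\chi$. By \eqref{tail} with $v=x$, it is
holomorphic in a strip around $\R$. Write $\chi=e^\psi$, with $\psi(0)=0$, on an
interval $J$ around $0$. The operator $\partial_\omega$ is tangent to
$\hat\rho_{k+1}$ and to $\hat\pi_k$. By \eqref{four}, the latter fact means that
$\partial_\omega-\psi'$ is tangent to $\hat\rho_{k+1}$ on $J$. So $\psi'$ is
tangent there, and by taking commutators with $\partial_\omega$, so are all
$\psi^{(j)}$ with $j\ge1$. As $\hat\rho_{k+1}(0)\ne0$, these derivatives span a
finite-dimensional space, and $\psi$ is an exponential polynomial. By (F2),
$\E e^{i\omega\eta}=e^{\psi(\omega)}$ for all complex $\omega$, and we may take
$J=\R$.

For each $A>0$ there is $M$ with $\re\psi<M$ on the strip $|\im\omega|<A$. The
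function $M-\psi$ maps this strip into the right half-plane, so the Schwarz--Pick
lemma gives $\psi(\omega)=O(e^{\pi|\omega|/(2A)})$ on $\R$. Since $A$ is
arbitrary, (F1) shows that all exponents of $\psi$ are purely imaginary.

Suppose that $\psi$ has an exponent $-i\gamma\neq0$. Then $e^{-i\gamma\omega}$
lies in the span of the $\psi^{(j)}$, $j\ge1$, and is tangent to $\hat\rho_1$ and
$\hat\rho_2$. Thus $S_\gamma$ is tangent to $\rho_1$, and by \eqref{four},
$S_{\gamma'}$ is tangent to $\pi_1$, where $\gamma'=\gamma/f$. Repeated
commutators with $\beta'\in V$ show that the operators
\[
\big(\beta'(x+\gamma')-\beta'(x)\big)^jS_{\gamma'},\qquad j\ge0,
\]
are tangent to $\pi_1$. The powers of the analytic function
$\beta'(x+\gamma')-\beta'(x)$ are therefore linearly dependent, so this function
is a real constant $c$. If $c=0$, then $e^{\beta(x+\gamma')}$ would be a constant
multiple of $e^{\beta(x)}$, contrary to integrability. So $c\ne0$.

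Now $e^{-\beta}S_{\gamma'}e^\beta$ is tangent to $\rho_1$, and it is a nonzero
multiple of $e^{cx}S_{\gamma'}$. Its repeated commutators with $S_\gamma$ give
the tangent operators
\[
(e^{c\gamma}-1)^je^{cx}S_{\gamma'+j\gamma},\qquad j\ge0 .
\]
Distinct translates of a nonzero integrable function are linearly independent, so
this contradicts Lemma~\ref{lie}. Hence $\psi$ is a polynomial. By (F3), $\eta$
is Gaussian, with some variance $\varsigma^2>0$.

By \eqref{tail}, all exponents of $V_\C$ are now purely imaginary, and
$x^3\notin V$. Suppose that $e^{i\nu x}\in V_\C$ with $\nu\ne0$ real. Then
$S_\nu$ is tangent to $\hat\rho_1$ and to $\hat\pi_0$. By \eqref{four}, the
operator
\[
\frac{\chi(\omega)}{\chi(\omega+\nu/f)}\,S_{\nu/f}
=Ce^{\varsigma^2\nu\omega/f}S_{\nu/f},\qquad C\neq0,
\]
is tangent to $\hat\rho_1$. Since $e^{\varsigma^2\nu^2/f}\ne1$, commutators with
$S_\nu$ show that every $e^{\varsigma^2\nu\omega/f}S_{\nu/f+j\nu}$, $j\ge0$, is
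tangent as well. This is impossible, because the functions $e^{ij\nu x}\rho_1$
are linearly independent. Thus $V$ consists of polynomials of degree at most two,
and $\phi$ is a polynomial of degree at most three. As $e^\phi$ is integrable,
$\epsilon$ is Gaussian.
\end{proof}

\section{The log-gamma alternative}
\label{s:gamma}

In this section we assume that $x\notin V$, and we prove (LG).

The polynomial part of $\phi'$ is now a constant $\alpha$, so every element of
$\mathcal C$ belongs to $\alpha x+V$. Let $\lambda$ be a nonreal exponent. For a
suitable $\vartheta\in(0,1)$, the average
$\vartheta+(1-\vartheta)S_{\pi/\im\lambda}$ annihilates $e^{\lambda x}$ and
$e^{\bar\lambda x}$. It therefore lowers the degrees of their polynomial
coefficients, and it preserves $\mathcal C$. After finitely many such averages
and the addition of a constant, we obtain an element
\begin{equation}\label{beta}
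\beta(x)=\alpha x+\sum_{\lambda\in\R\setminus\{0\}}P_\lambda(x)e^{\lambda x}
\ \in\ \mathcal C
\end{equation}
with polynomials $P_\lambda$, which we fix. The sum is not zero, because
$e^\beta$ is integrable. Multiplying the state, the observations and both noises
by one of its exponents, we may assume that
\[
e^x\in V .
\]
It remains to prove (LG) with $\lambda=1$.

Let $G(s)=\E e^{s\eta}$. For real $\mu\ne0$, let $\mathcal Q_\mu$ be the set of
nonzero $\rho\ge0$ such that $\int\exp(\delta e^{\mu x})\rho\,dx<\infty$ for some
$\delta>0$. For $\pi\geq0$, Fubini's theorem gives
\begin{equation}\label{Q}
K\pi\in\mathcal Q_\mu\quad\Longrightarrow\quad
\rho_\eta\in\mathcal Q_\mu\ \text{ and }\ \pi\in\mathcal Q_{f\mu}.
\end{equation}
If $\rho\in\mathcal Q_\mu$ with $\mu>0$, then maximizing $ux-\delta e^{\mu x}$
over $x$ gives
\begin{equation}\label{growth}
\log\int e^{ux}\rho\,dx\le\mu^{-1}u\log u+O(u),\qquad u\to+\infty .
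\end{equation}
By Lemma~\ref{flow}(c) and \eqref{Q}, both $\rho^z$ and $\rho_\eta$ belong to
$\mathcal Q_1$. In particular, $G$ is holomorphic on $\C_+=\{\re s>0\}$.

\begin{lemma}\label{oneside}
The function $G$ has no zeros in $\C_+$. All exponents of $V_\C$ have nonnegative
real part. Moreover $\alpha>0$ and $f>0$.
\end{lemma}

\begin{proof}
Let $s$ be such that $e^{sx}\rho^z$ is integrable, and suppose that $G(s)=0$. For
small $r>0$, Lemma~\ref{flow}(b) shows that $\exp(-re^x)\rho^z$ belongs to the
family, so it has the form $K\pi$ with $\pi\ge0$. Hence
\[
\int e^{sx}\exp(-re^x)\rho^z\,dx=G(s)\int e^{fsx}\pi\,dx=0 .
\]
Uniqueness of the Laplace transform in the variable $e^x$ gives $\rho^z=0$, which
is false. So $G(s)\ne0$. This applies to all $s\in\C_+$.

We claim that $\rho^z\notin\mathcal Q_\mu$ for every $\mu<0$. Otherwise $G$ is
entire by \eqref{Q}, and it has no zeros by the preceding argument. By
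\eqref{growth} and its mirror image, $G$ has order at most one. Hadamard's
theorem then gives $G(s)=e^{cs}$, whereas $\eta$ has a density.

The claim and Lemma~\ref{flow}(c) exclude exponents with negative real part.
Hence $\beta(x)-\alpha x\to0$ as $x\to-\infty$, and the integrability of
$e^\beta$ gives $\alpha>0$. Finally, $T_\beta\rho^z\in\mathcal Q_1$, so
$e^\beta\rho^z\in\mathcal Q_f$ by \eqref{Q}. Since $e^\beta$ decays only
exponentially at $-\infty$, a negative $f$ would give $\rho^z\in\mathcal Q_f$,
contrary to the claim.
\end{proof}

We now let the observations tend to $+\infty$. The likelihood then becomes a pure
exponential, and the filter can be iterated explicitly. Let $\mathcal E$ be the
Fr\'echet space defined by the norms $\|\rho\|_u=\int e^{ux}|\rho|\,dx$, $u\ge0$.
Put
\[
L\rho=K(e^{\alpha x}\rho).
\]
This operator is continuous and injective on $\mathcal E$. By \eqref{beta} and
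integrability, $e^\beta$ decays faster than every exponential at $+\infty$, so
$T_\beta$ maps $L^1$ continuously into $\mathcal E$. Replacing $\rho^z$ by
$T_\beta\rho^z$, we may assume that the family is smooth in $\mathcal E$.

\begin{lemma}\label{limit}
The family $L^t\rho^z$ is $V$-invariant for every $t\ge0$.
\end{lemma}

\begin{proof}
The functions $\beta_y=\beta(\cdot-y)+\alpha y$ belong to $\mathcal C$. The
function $\beta-\alpha x$ is bounded above and tends to $0$ at $-\infty$. Hence
$e^{\beta_y}\le Ce^{\alpha x}$, and $e^{\beta_y}\to e^{\alpha x}$ pointwise as
$y\to+\infty$. Dominated convergence and the bound
$\|T_{\beta_y}\rho\|_u\le CG(u)\|\rho\|_{fu+\alpha}$ show that
$T_{\beta_y}^t\rho\to L^t\rho$ for each $\rho\in\mathcal E$.

For $v\in V$, the $d+1$ functions $vT_{\beta_y}^t\rho^z$ and
$T_{\beta_y}^t\partial_{z_i}\rho^z$ are linearly dependent by
Proposition~\ref{second}. So are their limits in $L^1_{\rm loc}$. The last $d$
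limits are independent because $L$ is injective, so the first lies in their span.
\end{proof}

We pass to the transforms $m(s)=\int e^{sx}\rho\,dx$, which lie in the space
$\mathcal H$ of holomorphic functions on $\C_+$ with locally uniform convergence.
There $L$ acts by
\[
(Lm)(s)=G(s)\,m(\tau s),\qquad \tau s=fs+\alpha .
\]
Thus $L^jm=G_j\cdot(m\circ\tau^j)$, where $G_j=\prod_{i=0}^{j-1}G\circ\tau^i$. A
monomial $v=x^ke^{\lambda x}\in V_\C$ acts by $D_v=\partial_s^kS_\lambda$. By
Lemma~\ref{oneside}, the operators
\[
D_{v,j}=f^{-jk}\,G_j\,\partial_s^kS_{\lambda f^{-j}}\,G_j^{-1}
\]
are continuous on $\mathcal H$, and $D_{v,j}L^j=L^jD_v$. By Lemma~\ref{limit},
$D_{v,j}$ is therefore tangent to the transforms of $L^t\rho^z$ whenever
$t\ge j$.

Let $\g_t$ be the complex Lie algebra generated by all $D_{v,j}$ with $j\le t$,
and let $\g=\bigcup_t\g_t$. Conjugation by $e^{cs}$ replaces $\partial_s$ by
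$\partial_s+c$ and multiplies each shift by a constant. By (F1), it preserves
$\g_t$. Fix $z$, and let $m_t$ be the transform of $L^t\rho^z$. Lemma~\ref{lie}
gives
\begin{equation}\label{dim}
\dim\g_t(e^{cs}m_t)\le d\qquad\text{for all }t\ge0,\ c\in\R .
\end{equation}

\begin{lemma}\label{stable}
We have $f\le1$.
\end{lemma}

The proof is in Appendix~\ref{a:stable}. It allows us to construct a fixed point
of $L$, up to translation and normalization, which inherits \eqref{dim}.

\begin{lemma}\label{fixed}
There is a function $m_*\in\mathcal H$ without zeros such that:
\begin{itemize}
\item[\rm(a)] $m_*$ is positive and strictly log-convex on $(0,\infty)$, and
$|m_*(s)|\le m_*(\re s)$;
\item[\rm(b)] $Lm_*=Ce^{cs}m_*$ for some $C>0$ and $c\in\R$;
\item[\rm(c)] $\dim\g m_*\le d$;
\item[\rm(d)] if $f=1$, then $\log m_*(u)=o(u^2)$ as $u\to+\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\Psi=\log G$, so that $\Psi''>0$ on $(0,\infty)$. For $u>0$,
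\begin{equation}\label{second-der}
(\log m_t)''(u)=\sum_{j=0}^{t-1}f^{2j}\Psi''(\tau^ju)+f^{2t}(\log m_0)''(\tau^tu).
\end{equation}
We claim that, in $L^1_{\rm loc}(0,\infty)$, the sum converges and the last term
tends to zero along a subsequence. This is clear for $f<1$, since then
$\tau^ju\to\alpha/(1-f)>0$.

Let $f=1$. The function $r(u)=G(u)/G(u+1)$ is positive and decreasing. We have
$D_{e^x,j}=r_jS_1$, where $r_j(u)=\prod_{i<j}r(u+i\alpha)$. By \eqref{dim}, there
is a nontrivial linear relation among $r_0,\dots,r_d$. Divide it by the first
$r_j$ with a nonzero coefficient. If $r(u)\to0$ as $u\to\infty$, this coefficient
would vanish. So $r$ has a positive limit, which means that
$\int_1^\infty\Psi''<\infty$. This proves the convergence of the sum. Next,
\eqref{growth} and convexity give $(\log m_0)'(u)=O(\log u)$. For each $A>0$,
therefore,
\[
\sum_{t=1}^n\int_{t\alpha}^{t\alpha+A}(\log m_0)''\,du=O(\log n).
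\]
The terms are nonnegative, so their lower limit is zero. A diagonal choice with
$A\to\infty$ gives the required subsequence.

Normalize each of $m_t$ and $G_t$ by a factor $Ce^{cs}$ so that its values at
$s=1$ and $s=2$ are both $1$. By the claim, the normalized $G_t$ converge locally
uniformly on $(0,\infty)$ to a positive function. The normalized $m_t$ converge
to the same function along the subsequence. All these functions satisfy
$|F(s)|\le F(\re s)$. By Vitali's theorem they converge in $\mathcal H$ to a
function $m_*$, and by Hurwitz's theorem applied to $G_t$ it has no zeros.

Since $(\log m_*)''$ is the sum of the series in \eqref{second-der}, we have (a).
Passing to the limit in $G_{t+1}=LG_t$, after normalization, gives (b). Any $d+1$
elements of $\g$ lie in $\g_t$ for large $t$, and linear dependence passes to
limits, so \eqref{dim} gives (c). For $f=1$ we have
$\int_u^{u+\alpha}(\log m_*)''=\int_u^\infty\Psi''\to0$, which gives (d).
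\end{proof}

Let $\tilde\g=\{m_*^{-1}Dm_*:D\in\g\}$ be the conjugated algebra of operators.
Applying its elements to the constant function $1$ gives a space $\mathcal F$ of
dimension at most $d$. For a monomial $v\in V_\C$, put
\[
R_v=\frac{D_vm_*}{m_*}.
\]
Then $R_v\circ\tau^j=D_{v,j}(L^jm_*)/L^jm_*$. By Lemma~\ref{fixed}(b),
$L^jm_*=C_je^{c_js}m_*$. Since conjugation by exponentials preserves $\g$, we
obtain
\begin{equation}\label{inF}
R_v\circ\tau^j\in\mathcal F,\qquad j\ge0 .
\end{equation}
For $v=e^{\lambda x}$, substituting $G_j=C_je^{c_js}m_*/(m_*\circ\tau^j)$ in the
definition of $D_{v,j}$ gives the more precise statement
\begin{equation}\label{ing}
(R_v\circ\tau^j)\,S_{\lambda f^{-j}}\in\tilde\g,\qquad j\ge0 .
\end{equation}

\begin{lemma}\label{linear}
Every $R_v$ extends to an entire function. If $v=e^{\lambda x}\in V$ with
$\lambda>0$, then $R_v(s)=m_*(s+\lambda)/m_*(s)$ is a polynomial of degree one.
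\end{lemma}

\begin{proof}
By \eqref{inF} there is a nontrivial relation
\begin{equation}\label{rel}
\sum_{j=0}^da_jR_v\circ\tau^j=0 .
\end{equation}
If $f<1$, expand $R_v$ at the fixed point $\alpha/(1-f)$ of $\tau$. Its $k$th
Taylor coefficient can be nonzero only if $\sum_ja_j(f^k)^j=0$, so $R_v$ is a
polynomial. If $f=1$, then \eqref{rel} is a difference equation with constant
coefficients. Solving for its lowest term continues $R_v$ to the left, step by
step, to an entire function.

Now let $R=R_v$ with $v=e^{\lambda x}$, $\lambda>0$. By Lemma~\ref{fixed}(a), $R$
is positive and strictly increasing on $(0,\infty)$. We show that $R$ is a
polynomial for $f=1$ as well.

By Lemma~\ref{fixed}(a) and (d), $\log|m_*|\le o(u^2)$ on the disc $|s-u|\le u-1$.
The Borel--Carath\'eodory inequality and Cauchy's estimate give
$(\log m_*)'=o(u)$ on $|s-u|\le\vartheta u$, for each $\vartheta<1$. Hence
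\begin{equation}\label{sector}
|R(s)|\le e^{o(|s|)}\quad\text{as $s\to\infty$ in each sector }
|\arg s|\le\omega_0<\pi/2 .
\end{equation}
Any $s\in\C$ reaches the far part of the sector $|\arg s|\le\pi/4$ after
$O(1+|s|)$ steps of length $\alpha$. So \eqref{rel} shows that $R$ is of
exponential type. Write $R(s)=\frac1{2\pi i}\oint e^{sw}B(w)\,dw$ over a large
circle, where $B$ is the Borel transform \cite[Chapter 5]{Bo}. By \eqref{rel},
the function $B(w)\sum_ja_je^{j\alpha w}$ has zero integral against every $w^k$,
$k\ge0$, and so extends holomorphically inside the circle. Thus $B$ is
meromorphic there, and by the residue theorem
\[
R(s)=\sum_\gamma H_\gamma(s)e^{\gamma s}
\]
with finitely many nonzero polynomials $H_\gamma$.

By (F1), each $e^{\gamma s}$ in this sum also satisfies \eqref{sector}, so
$\gamma$ is real and $\gamma\le0$. Since $R$ is positive and increasing,
$\gamma=0$ occurs. The numbers $e^{\gamma\alpha}$ are distinct, so each
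$e^{\gamma s}$ lies in the span of the $R(s+j\alpha)$, $j\ge0$. By \eqref{ing},
$\tilde\g$ contains $S_\lambda$ and each $e^{\gamma s}S_\lambda$. Formula
\eqref{br} gives
\[
\big[e^{\gamma s}S_\lambda,\ e^{k\gamma s}S_{(k+1)\lambda}\big]
=e^{k\gamma\lambda}(1-e^{\gamma\lambda})\,e^{(k+1)\gamma s}S_{(k+2)\lambda}.
\]
If some $\gamma<0$ occurred, $\mathcal F$ would contain every $e^{k\gamma s}$,
$k\ge0$. This is impossible, so $R$ is a polynomial.

In both cases $R$ is thus a polynomial of some degree $q\ge1$. Suppose that
$HS_\nu\in\tilde\g$, where $H$ is a nonzero polynomial of degree $n$ and
\begin{equation}\label{slope}
n\lambda<q\nu .
\end{equation}
By \eqref{br}, $[RS_\lambda,HS_\nu]=H_1S_{\nu+\lambda}$, where the terms of
degree $n+q$ in $H_1$ cancel. The coefficient of $s^{n+q-1}$ is a nonzero
multiple of $n\lambda-q\nu$. So $\deg H_1=n+q-1$, and $H_1S_{\nu+\lambda}$ again
satisfies \eqref{slope}. We can start this induction with $S_\lambda$ if $f=1$,
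and with $(R\circ\tau)S_{\lambda/f}$ if $f<1$. For $q\ge2$ it would put
polynomials of unbounded degree in $\mathcal F$. Hence $q=1$.
\end{proof}

\begin{proposition}\label{gamma}
If $x\notin V$, then {\rm(LG)} holds.
\end{proposition}

\begin{proof}
Lemma~\ref{linear} with $v=e^x$ gives
\[
m_*(s+1)=\kappa(s+p)\,m_*(s),
\]
where $\kappa>0$ and $p\ge0$ because $m_*$ is positive on $(0,\infty)$. By the
Bohr--Mollerup theorem, a positive log-convex solution of $F(u+1)=uF(u)$ on a
half-line is a multiple of $\Gamma$. Hence $m_*(s)=C\kappa^s\Gamma(p+s)$.
Lemma~\ref{fixed}(b) now reads
\[
G(s)=C'e^{c's}\,\frac{\Gamma(p+s)}{\Gamma(p+\alpha+fs)}
\]
with real constants $C'$ and $c'$. Since $G(u)\to1$ as $u\downarrow0$, we have
$p>0$, and \eqref{noise} follows.

It remains to identify $V$. If $e^{\lambda x}\in V_\C$, then
$\Gamma(p+s+\lambda)/\Gamma(p+s)$ is entire by Lemma~\ref{linear}. The pole of
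the numerator at $s=-p-\lambda$ is cancelled only if $\lambda$ is a nonnegative
integer. The quotient is then a polynomial of degree $\lambda$, so the same lemma
gives $\lambda\in\{0,1\}$. If $v=xe^x$ belonged to $V$, then
\[
R_v(s)=\frac{m_*'(s+1)}{m_*(s)}
=\kappa(s+p)\Big(\log\kappa+\frac{\Gamma'}{\Gamma}(s+p+1)\Big)
\]
would be entire, but it has a pole at $s=-p-1$. Therefore $V=\spn\{1,e^x\}$, and
$\phi(x)=\alpha x-be^x+\text{const}$. Integrability gives $b>0$, so
$e^{-\epsilon}\sim\Ga(\alpha,b)$. Lemmas~\ref{oneside} and~\ref{stable} give
$0<f\le1$.
\end{proof}

Propositions~\ref{gauss} and~\ref{gamma} complete the proof of
Theorem~\ref{main}.

\section{The robot localization example}
\label{s:robot}

The localization example in \cite[Section 5]{WL} is the system \eqref{sys} with
\[
f=h=1,\qquad \eta\sim\mathcal N(1,0.03^2),\qquad
\rho_\epsilon(x)=4\exp(-4x-e^{-4x}).
\]
The Gumbel observation noise is log-gamma, since $e^{-4\epsilon}\sim\Ga(1,1)$.
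However, for $f=1$ the noise $\lambda\eta$ in (LG) is bounded above, so it is not
Gaussian. Neither case of Theorem~\ref{main} applies, and $N_t\to\infty$ for
every initial density.

Suppose that the initial density and $\theta$ are Gaussian. Locally uniformly in
$\Y_t$, the posterior is dominated by a multiple of the unconditional density of
$x_t$. The next prior is bounded above, and by Jensen's inequality its logarithm
is at least $-C(1+x^2)$. The moments \eqref{mom} are then continuous by dominated
convergence. By Corollary~\ref{cor}, no rule that builds a density from a fixed
number of these moments reproduces the prior for all times and records.

Now replace the system noise by $\eta=1.03-0.03\,W$, where $W$ is a standard
exponential variable. The mean and the variance are unchanged, and
\[
\E e^{4s\eta}=e^{4.12s}\,\frac{p}{p+s},\qquad p=\frac{25}{3}.
\]
This is \eqref{noise} with $\lambda=4$ and $\alpha=f=1$. Starting from
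$e^{4x_0}\sim\Ga(25/3,b_0)$, the exact filter \eqref{rec} is
\[
b_{t+1}=e^{-4.12}\big(b_t+e^{-4y_t}\big).
\]
By Theorem~\ref{main}, shifted and reflected exponential noises are the only ones
satisfying (A2) for which a random walk seen through this sensor has an exact
finite-dimensional filter.

\section{Conclusions}

Under (A1) and (A2), a time-invariant first-order linear system admits an exact
finite-dimensional Bayesian filter precisely in the Gaussian case and in the
matched log-gamma case. For such systems one moment is enough, given a suitable
initial density. For all others, a surrogate built from a fixed number of power
and generalized logarithmic moments, or from any other continuous statistic of
fixed dimension, is necessarily an approximation. The theorem concerns the whole
conditional density. It does not address recursions that compute only one
functional exactly, such as the conditional mean. It also leaves open the
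classification for vector states, for time-varying systems, and for observation
densities that vanish somewhere.

\appendix

\section{Existence of the system noise in case (LG)}
\label{a:exist}

Existence follows from the self-decomposability of the log-gamma law \cite{SS}.
We recall the construction. Put $q=p+\alpha$. The Weierstrass product gives, for
a real constant $c_0$,
\[
\frac{\Gamma(q+s)}{\Gamma(q+fs)}
=e^{c_0s}\prod_{k\ge0}\Big(f+(1-f)\frac{q+k}{q+k+s}\Big)e^{(1-f)s/(q+k)} .
\]
Let $I_k$ be Bernoulli variables of mean $1-f$ and $W_k$ standard exponential
variables, all independent. For imaginary $s$, the right-hand side is
$\E e^{sY}$, where
\[
Y=c_0+\sum_{k\ge0}\frac{1-f-I_kW_k}{q+k}.
\]
The series converges in $L^2$. Let $B$ be an independent beta variable with
parameters $p$ and $\alpha$, so that
$\E B^s=\Gamma(p+s)\Gamma(q)/(\Gamma(p)\Gamma(q+s))$. Then
$\lambda\eta=c+Y+\log B$ has a density and satisfies \eqref{noise} for imaginary
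$s$. By (F2), it does so for $\re s>-p$. Its characteristic function has no real
zeros, so (A2) holds. The log-gamma density satisfies (A1).

\section{Proof of Lemma \ref{stable}}
\label{a:stable}

\begin{proof}
Suppose that $f>1$. By Lemmas~\ref{limit} and~\ref{flow}(c),
$L^t\rho^z\in\mathcal Q_1$ for every $t$. If $\rho\ge0$ is integrable and
$e^{\alpha x}\rho\in\mathcal Q_\mu$ with $\mu>0$, then $\rho\in\mathcal Q_\mu$.
Applying this and \eqref{Q} $t$ times gives $\rho^z\in\mathcal Q_{f^t}$, and then
$\rho_\eta\in\mathcal Q_{f^t}$. The functions $\log G$ and $\log m_0$ are convex
on $(0,\infty)$, so they are bounded below by affine functions. As $t$ is
arbitrary, \eqref{growth} shows that both are $o(u\log u)$. The same holds for
$\log m_1(u)=\log G(u)+\log m_0(\tau u)$. By convexity,
$(\log m_1)'(u)=o(\log u)$, so
\begin{equation}\label{ratio}
m_1(u+a)/m_1(u)=u^{o(1)}\qquad\text{for each fixed }a\ge0 .
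\end{equation}

The function $G$ has no zeros in the disc $|s-u|<u$, and there
$|G|\le\max\{1,G(2u)\}$. The Borel--Carath\'eodory inequality and Cauchy's
estimate give $(\log G)'=o(\log u)$ on $|s-u|\le u/2$. Put
\[
\mu=1/f,\qquad r(s)=\frac{G(s)}{G(s+\mu)},\qquad \Delta=S_1-1 .
\]
Then $|r|=u^{o(1)}$ uniformly on $|s-u|\le u/3$. Cauchy's estimate yields
\begin{equation}\label{diff}
|\Delta^kr(u)|\le u^{-k+o(1)}\qquad\text{for each }k\ge0 .
\end{equation}

The algebra $\g_1$ contains $S_1$ and $rS_\mu$. By \eqref{br}, it contains
$(\Delta^kr)S_{\mu+k}$ for all $k$. By \eqref{dim}, the functions
\[
F_k(u)=\Delta^kr(u)\,\frac{m_1(u+\mu+k)}{m_1(u)},\qquad k\ge0,
\]
span a finite-dimensional space. By \eqref{ratio} and \eqref{diff},
$F_k(u)=O(u^{1-k})$.

Call a function \emph{negligible} if it is $O(u^{-N})$ for every $N$ as
$u\to+\infty$. The decreasing spaces $\spn\{F_j:j\ge k\}$ are eventually
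constant. So for some $k\ge1$, the function $F_k$ lies in all of them and is
negligible. By \eqref{ratio}, $\Delta^kr$ is negligible. If $j\ge1$ and
$\Delta^{j+1}r$ is negligible, then \eqref{diff} gives
\[
\Delta^jr(u)=-\sum_{i\ge0}\Delta^{j+1}r(u+i),
\]
which is negligible too. It follows that $\Delta r$ is negligible.

The function $r$ is positive and decreasing on $(0,\infty)$, so it has a limit
$r_\infty$. One more summation shows that $r-r_\infty$ is negligible. Since
$r(u)=u^{o(1)}$, we have $r_\infty>0$. Write $r_\infty=e^{-\mu c}$. Then
\[
\E e^{n\mu(\eta-c)}=\prod_{j=0}^{n-1}\frac{r_\infty}{r(j\mu)}
\]
has a finite positive limit as $n\to\infty$. But this limit is infinite if
$\mathbb P(\eta>c)>0$, and it equals $\mathbb P(\eta=c)=0$ otherwise. This
contradiction proves that $f\le1$.
\end{proof}

\end{document}
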